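# Divergence of the Sub-Additive DC Algorithm on Concave Complementarity Problems Close to the Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Migot, Abdallah and Haddou solve concave non-linear complementarity problems by applying DC Algorithm (DCA) to a merit function built from a bounded concave function $\theta$. We show that this method can diverge on problems that are as well conditioned as one likes. For every bounded, increasing, strictly concave $C^1$ function $\theta$, we construct a concave $C^\infty$ map $F$ on $\mathbb R^3$ whose Jacobian is everywhere arbitrarily close to the identity, and on which the iterates, run without a bounding box, tend to infinity from an open set of feasible points. The example is sharp in several respects. If $F$ is concave, $C^1$, Lipschitz and strongly monotone, the method converges from every feasible point in dimension at most two, for affine $F$, and for unbounded sublinear $\theta$. It also converges if the Jacobian is Lipschitz and $\theta''$ is continuous, bounded and negative at zero. A second example shows that for concave P-functions no DC decomposition gives global convergence.

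**Keywords:** complementarity problem - difference of convex - merit function - global convergence - counter-example

**AMS Subject Classification:** 90C33 – 90C26 – 65K05

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the non-linear complementarity problem (NCP) asks for a vector $x$ such that

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$

One way to solve it is to minimize a merit function, see [4]. Le Thi and Pham Dinh [9] did so with DC Algorithm (DCA) for affine $F$. Migot, Abdallah and Haddou [10] then treated concave $F$ through the problem

$$\min_{x\in\mathcal F}\ \Theta(x):=\sum_{i=1}^n\big[\theta(x_i)+\theta(F_i(x))-\theta(x_i+F_i(x))\big],\qquad \mathcal F:=\{x\mid x\ge0,\ F(x)\ge0\}, \tag{P}$$

where $\theta$ is concave, increasing and bounded. They allow an additional bounding set, but omit it in their analysis of stationary points. We omit it as well.

The convergence result of [10], Theorem 5.1, concerns the limit points of DCA when $F$ is a concave P-function. Its proof deduces that the iterates converge from the finiteness of the optimal value. The general theory does not give this, since it assumes bounded iterates [8, 12]. For the Fischer–Burmeister merit function and strongly monotone $F$, boundedness follows from that of the level sets [6]. The level sets of $\Theta$ can be unbounded even for $F(x)=x$, because $\theta$ is bounded.

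Our main result, Theorem 4.1, shows that the method can escape to infinity. This happens for every bounded $\theta$ satisfying the hypotheses of Section 2, in dimension three, from an open set of starting points. The map $F$ is concave and $C^\infty$, with $\|F'(x)-I\|$ uniformly as small as desired. On such a problem, (P) has a single stationary point, and the iteration $x\mapsto\max(0,x-F(x))$ is a contraction with an arbitrarily small factor.

Theorem 3.1 shows that the example has little room for improvement. Among concave, Lipschitz, strongly monotone problems, divergence requires $n\ge3$, a non-affine $F$, a bounded $\theta$ and a starting value of at least $\sup\theta$. For regular $\theta$ it also requires a Jacobian that is not Lipschitz. These conditions come from a quantity that controls the iterates along recession directions. The same quantity keeps the iterates bounded on every feasible linear complementarity problem (LCP), whatever its matrix.

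To our knowledge, whether these iterates stay bounded has not been studied before. The recent example of Gratton and Toint [7] concerns the rate of unconstrained DCA. Our construction follows the approach of Bolte and Pauwels [1], who obtain counter-examples for other methods by interpolating a smooth convex function through prescribed data. We also use the regularized maximum of [3], and we follow the gradient of the linearized component, as in the Bregman view of DCA [5].

Section 2 describes the method and Section 3 proves the convergence results. Section 4 contains the main construction, and Section 5 treats P-functions.

## 2 The Sub-Additive Merit Function and its DC Algorithm

We call $\theta:\mathbb R_+\to\mathbb R_+$ *admissible* if it is $C^1$ and strictly concave, with $\theta(0)=0$ and $\theta'(t)\to0$ as $t\to\infty$. Then $\theta'>0$. The functions $t/(t+r)$ and $1-e^{-t/r}$ of [10] are admissible and bounded, while $\log(1+t)$ is admissible and unbounded.

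Multiplying $\theta$ by a positive constant does not change the iterates, so we assume $\theta'(0)=1$. We set $\theta(t)=t$ for $t<0$ and $\theta_\infty:=\sup\theta$. Throughout, $\theta$ is admissible and the norms are Euclidean.

For $a,b\ge0$, let $\phi(a,b):=\theta(a)+\theta(b)-\theta(a+b)$. The derivative $\partial_a\phi=\theta'(a)-\theta'(a+b)$ is non-negative and vanishes exactly when $b=0$, and symmetrically for $\partial_b\phi$. Since $\phi(a,b)\uparrow\theta(a)$ as $b\to\infty$, we have

$$0\le\phi(a,b)\le\theta(a)<\theta_\infty,\qquad \phi(a,b)\to\theta_\infty\ \text{ as }\min(a,b)\to\infty. \tag{2}$$

We say that the pair $i$ is *violated* at $x\in\mathcal F$ if $x_i>0$ and $F_i(x)>0$.

Let $F$ be $C^1$ and concave, that is, with concave components. Then $\Theta=H-G$ with the concave functions

$$H(x):=\sum_i\big[\theta(x_i)+\theta(F_i(x))\big],\qquad G(x):=\sum_i\theta(x_i+F_i(x)).$$

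The method of [10] is DCA for this decomposition. From $x^0\in\mathcal F$, it computes

$$x^{k+1}\in\arg\min_{x\in\mathcal F}\ \nabla H(x^k)^Tx-G(x). \tag{3}$$

Comparing $x^{k+1}$ with $x^k$ in (3) gives

$$\Theta(x^k)-\Theta(x^{k+1})\ \ge\ D_k:=H(x^k)+\nabla H(x^k)^T(x^{k+1}-x^k)-H(x^{k+1})\ \ge0. \tag{4}$$

**Definition 2.1.** *The class $\mathcal S_n$ consists of the concave $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$ for which there are $L,\kappa>0$ with $\|F'(x)\|\le L$ and $d^TF'(x)d\ge\kappa\|d\|^2$ for all $x$ and $d$.*

For $F\in\mathcal S_n$, problem (1) has a unique solution $x^*$, and [4, Theorem 2.3.3]

$$\|x-x^*\|\le\frac{1+L}{\kappa}\,\|\min(x,F(x))\|\qquad\text{for all }x\in\mathcal F. \tag{5}$$

**Lemma 2.1.** *Let $F$ belong to $\mathcal S_n$ or be affine, and let $x^k\in\mathcal F$. Then (3) has a solution, which is unique if $F\in\mathcal S_n$. A point $x^{k+1}\in\mathcal F$ solves (3) if and only if*

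$$\nabla H(x^k)-\nabla G(x^{k+1})=F'(x^{k+1})^T\lambda+\mu \tag{6}$$

*for some $\lambda,\mu\ge0$ with $\lambda^TF(x^{k+1})=\mu^Tx^{k+1}=0$.*

*Proof.* Let $d\ne0$ be a recession direction of $\mathcal F$. A concave function that is bounded below on a half-line is non-decreasing there. Hence, for all $x\in\mathcal F$,

$$d\ge0,\qquad F'(x)d\ge0,\qquad \nabla H(x)^Td>0. \tag{7}$$

Both $G$ and $H$ are $o(\|x\|)$ on $\mathcal F$. So the objective of (3) is coercive on $\mathcal F$ and attains its minimum.

By strict concavity of $\theta$, any two minimizers give the same value of $x+F(x)$. This map is injective if $F\in\mathcal S_n$.

Condition (6) is the KKT condition of a convex program. It is necessary when the constraints are affine. If $F\in\mathcal S_n$, the positive definite matrix $F'(x^*)$ admits $d>0$ with $F'(x^*)d>0$, so Slater's condition holds. □

For $k\ge1$, let $\lambda,\mu$ be the multipliers of the step that produced $x^k$, and define

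$$u_i^k:=\partial_a\phi(x_i^k,F_i(x^k))-\mu_i,\qquad v_i^k:=\partial_b\phi(x_i^k,F_i(x^k))-\lambda_i.$$

Then (6) reads

$$\nabla H(x^k)-\nabla H(x^{k-1})=u^k+F'(x^k)^Tv^k. \tag{8}$$

On a violated pair, $(u_i^k,v_i^k)=\nabla\phi>0$. If exactly one of $x_i^k$ and $F_i(x^k)$ is zero, then $u_i^kv_i^k=0$. If both are zero, then $u_i^k,v_i^k\le0$. Thus $(u^k)^Tv^k\ge0$; this is the classical sign argument of [2].

For $F\in\mathcal S_n$, taking the scalar product of (8) with $v^k$ bounds $\|v^k\|$, and then $\|u^k\|$:

$$z_k:=\|(u^k,v^k)\|\le C\,\|\nabla H(x^k)-\nabla H(x^{k-1})\|. \tag{9}$$

Here and below, $C$ denotes constants independent of $k$.

**Lemma 2.2.** *If $F\in\mathcal S_n$ and the iterates are bounded, they converge to $x^*$.*

*Proof.* By (4), $D_k\to0$. Since $H$ is $C^1$ and strictly concave on $\mathbb R^n_+$, compactness gives $x^{k+1}-x^k\to0$. Then $z_k\to0$ by (9). A violated pair at a limit point would keep $u_i^k$ away from zero along a subsequence. So every limit point solves (1). □

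## 3 Convergence for the Strongly Monotone Concave NCP

We first control the iterates along recession directions, and then derive four sufficient conditions for convergence. Let

$$\eta_k:=\max_i\max(0,-u_i^k,-v_i^k).$$

**Lemma 3.1.** *The iterates are bounded in each of the following cases:*

- *$F(x)=Mx+q$ with an arbitrary matrix $M$;*
- *$F\in\mathcal S_n$ and $\sum_k\eta_k<\infty$.*

*Proof.* Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$ along a subsequence. Then $d$ is a recession direction of $\mathcal F$. For all $k$, set

$$\pi_k:=\nabla H(x^k)^Td=\sum_i d_i\,\theta'(x_i^k)+\sum_i(F'(x^k)d)_i\,\theta'(F_i(x^k)).$$

By (7), all terms are non-negative and $\pi_k>0$. Concavity gives

$$\nabla H(x^k)^T(x^k-x^0)\le H(x^k)-H(x^0)=o(\|x^k\|)$$

along the subsequence. As $\nabla H$ is bounded, it follows that $\liminf\pi_k=0$.

By (8),

$$\pi_k-\pi_{k-1}=d^Tu^k+(F'(x^k)d)^Tv^k.$$

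A term $d_iu_i^k$ can be negative only if $x_i^k=0$, and then $\pi_k$ contains the term $d_i$. Likewise, $(F'(x^k)d)_iv_i^k$ can be negative only if $F_i(x^k)=0$, and then $\pi_k$ contains the term $(F'(x^k)d)_i$.

In the affine case, let $c$ be the least positive entry of $(d,Md)$. Either no term is negative or $\pi_k\ge c$, so $\pi_k\ge\min(\pi_{k-1},c)$. In the second case, $\pi_k-\pi_{k-1}\ge-\eta_k\pi_k$, so $\pi_k\ge\pi_0/\prod_j(1+\eta_j)$. Both bounds contradict $\liminf\pi_k=0$. □

**Theorem 3.1.** *Let $F\in\mathcal S_n$ and $x^0\in\mathcal F$. The iterates (3) converge to $x^*$ under any one of the following conditions:*

1. *$\Theta(x^0)<\theta_\infty$, which always holds if $\theta$ is unbounded;*
2. *$n\le2$;*
3. *$F$ is affine;*
4. *$F'$ is Lipschitz on $\mathbb R^n$, and $\theta$ is $C^2$ on $\mathbb R_+$ with $\theta''$ bounded and $\theta''(0)<0$.*

*Proof.* By Lemma 2.2, it is enough to prove boundedness. Write $\Theta_k:=\Theta(x^k)$.

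If $\Theta_k<\theta_\infty$ for some $k$, then (2) and (4) bound $\min(x^j,F(x^j))$ for $j\ge k$, and (5) bounds the iterates. This settles case 1. From now on, we assume $\Theta_k\ge\theta_\infty$ for all $k$; in particular, $\theta$ is bounded.

In case 2, (2) forces $n=2$, with both pairs violated at every iterate. Hence $\eta_k=0$ for all $k$, and Lemma 3.1 applies. Case 3 is contained in that lemma.

In case 4, $\nabla H$ is Lipschitz on $\mathbb R^n$, with some constant $L'$. Therefore $D_k\ge\|\nabla H(x^{k+1})-\nabla H(x^k)\|^2/(2L')$ [11, Theorem 2.1.5]. With (4) and (9), this gives

$$z_k^2\le C(\Theta_{k-1}-\Theta_k), \tag{10}$$

so $z_k\to0$. Choose $c>0$ such that $\theta''\le-c$ on $[0,2c]$. Call a violated pair $(a,b)$ *small* if $\max(a,b)\le c$, and *large* otherwise.

A small pair satisfies $\partial_a\phi\ge cb$ and $\partial_b\phi\ge ca$. Hence $\phi(a,b)\le\|\theta''\|_\infty ab\le Cz_k^2$.

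A large pair with, say, $a\le b$ satisfies $\theta'(a)-\theta'(a+c)\le\partial_a\phi\le z_k$. As $k\to\infty$, its smaller entry therefore tends to infinity, and its value of $\phi$ tends to $\theta_\infty$.

If $N_k$ is the number of large pairs at $x^k$, we obtain

$$\Theta_k\le N_k\theta_\infty+Cz_k^2,\qquad \Theta_k-N_k\theta_\infty\to0.$$

The sequence $\Theta_k$ decreases to a limit $\bar\Theta$ and $N_k$ is an integer, so $N_k\theta_\infty=\bar\Theta$ for large $k$. By (10), $\Theta_k-\bar\Theta\le C(\Theta_{k-1}-\Theta_k)$. Thus $\Theta_k-\bar\Theta$ decreases geometrically, and so does the bound (10) on $z_k$. Since $\eta_k\le z_k$, Lemma 3.1 applies. □

## 4 Divergence for a Concave NCP Close to the Identity

In this section $\theta$ is bounded and $0<\epsilon\le1/10$. We write the points of $\mathbb R^3$ as $x=(t,a,b)$.

Along the iterates, the first pair will tend to infinity, where $\phi$ is almost flat. The second pair will remain violated, and the constraint $F_3\ge0$ will be active. Increasing $t$ along this constraint lowers $b$, and hence $F_2$, by enough to decrease $\Theta$. Decreasing $a$ would be much more profitable. To prevent it, we let the Jacobian alternate from one iterate to the next, so that the linearization errors in (3) cancel the gain at every step.

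### 4.1 The Nodes

Choose $\delta\in(0,\epsilon]$ so small that

$$\gamma:=\theta'(2\delta)\ge\tfrac12,\qquad f:=\theta'(\delta)-\theta'(2\delta)\le\epsilon^2.$$

Note that $f>0$. Define

$$\zeta:=\frac{\epsilon f}{40},\qquad S:=\frac{4f}{\epsilon(2+f)},\qquad \nu:=\frac{2f+(1-\epsilon)S}{f+2\gamma}.$$

Then $S\le2\epsilon$ and $\nu\le2\epsilon$. The alternating data are

$$w_k:=1+(-1)^k\epsilon,\qquad p_k:=1+(-1)^k\nu,\qquad s_k:=\begin{cases}0,&k\text{ even},\\ S,&k\text{ odd}.\end{cases}$$

They satisfy

$$(w_k+\epsilon f)\,s_{k+1}=w_ks_k+f+(\gamma+f)p_k-\gamma p_{k+1}. \tag{11}$$

Indeed, for odd $k$ this is the definition of $\nu$. For even $k$ it then reduces to $\epsilon(2+f)S=4f$.

Fix $b_0$ with $\theta'(b_0)=1/2$. Given a large $t_0$, set $\sigma_0:=\theta'(t_0)/\zeta$. Define $t_{k+1}$ and $b_{k+1}$ by

$$\theta'(t_{k+1})=\zeta(1-2\zeta)\sigma_k,\qquad b_{k+1}=b_k-(1-2\zeta)\sigma_k(t_{k+1}-t_k). \tag{12}$$

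With $y_j:=\delta+\epsilon(b_j-b_0)+\theta(t_j)-\theta(t_0)$ and $\gamma_k:=\theta'(\delta+y_{k+1})$, put

$$\begin{aligned}
E_k&:=\theta'(t_k)+\theta'(t_k+1)-2\theta'(2t_{k+1}+1)+\theta'(y_k)\theta'(t_k)-\gamma_k\theta'(t_{k+1}),\\
A_k&:=\theta'(\delta)-\gamma_k+\theta'(y_k)p_k-\gamma_kp_{k+1},\\
m_k&:=w_k+\theta'(b_k)-\theta'(b_{k+1})+\epsilon\,(\theta'(y_k)-\gamma_k),\\
\sigma_{k+1}&:=(w_k\sigma_k+E_k)/m_k.
\end{aligned}$$

The *nodes* are the points $c_k:=(t_k,\delta,b_k)$. We also need the intervals and maps

$$J_k:=[(1-\zeta)\sigma_k,(1+\zeta)\sigma_k],\qquad I_k:=[s_k-\epsilon,s_k+\epsilon],\qquad T_k(\sigma,s):=\Big(\frac{w_k\sigma+E_k}{m_k},\frac{w_ks+A_k}{m_k}\Big).$$

**Lemma 4.1.** *If $t_0$ is large enough, the recursion is well defined, $t_k$ increases to infinity, and for all $k$:*

- *(a) $\sigma_k\le\epsilon$, $\theta'(t_k)\le\epsilon$, $|y_k-\delta|<\delta/4$, $\theta'(b_k)<2/3$ and $m_k>w_k$;*
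- *(b) $\max J_{k+1}<(1-2\zeta)\sigma_k<\min J_k$;*
- *(c) $T_k$ maps $J_k\times I_k$ into the interior of $J_{k+1}\times I_{k+1}$.*

*Proof.* Let $\omega:=(\theta_\infty-\theta(t_0))/\zeta$, which tends to zero as $t_0\to\infty$. As long as $t_0<\dots<t_{k+1}$, concavity and (12) give, for $j\le k$,

$$0<b_j-b_{j+1}=\frac{\theta'(t_{j+1})(t_{j+1}-t_j)}{\zeta}\le\frac{\theta(t_{j+1})-\theta(t_j)}{\zeta}.$$

Hence $|b_j-b_0|\le\omega$ and $|y_j-\delta|\le2\omega$ for $j\le k+1$. As $\omega\to0$, the numbers $m_k$ and $A_k$ thus approach $w_k+\epsilon f$ and $f+(\gamma+f)p_k-\gamma p_{k+1}$, uniformly in $k$.

By (11), the limit of the second component of $T_k$ sends $s_k$ to $s_{k+1}$. Its slope is $w_k/(w_k+\epsilon f)<1$, so it maps $I_k$ into the interior of $I_{k+1}$. This limit map depends only on the parity of $k$.

We can therefore fix $t_0>0$ such that $\sigma_0\le\epsilon$ and such that, whenever $t_0<\dots<t_{k+1}$, the following hold:

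- the bounds on $y_j$ and $b_j$ in (a), for $j\le k+1$;
- the assertion (c) for the second component;
- the inequalities $w_k+20\zeta\le m_k\le w_k+60\zeta$.

We now prove by induction that

$$\zeta(1-2\zeta)\sigma_k<\theta'(t_k)\le2\zeta\sigma_k. \tag{13}$$

This holds for $k=0$. If it holds for $k$, then (12) defines $t_{k+1}>t_k$. Since $y_k<\delta+y_{k+1}$, we have $0<E_k\le3\theta'(t_k)\le6\zeta\sigma_k$. It follows that

$$\frac12\le\frac{w_k}{w_k+60\zeta}\le\frac{\sigma_{k+1}}{\sigma_k}\le\frac{w_k+6\zeta}{w_k+20\zeta}\le1-10\zeta.$$

Together with (12), this gives (13) for $k+1$. It also gives (b), the rest of (a), and $\sigma_k\to0$, whence $t_k\to\infty$.

Finally, the first component of $T_k$ sends $\sigma_k$ to $\sigma_{k+1}$. Because $E_k>0$, it maps $J_k$ onto an interval of half-length $w_k\zeta\sigma_k/m_k<\zeta\sigma_{k+1}$. This completes (c). □

### 4.2 The Map $F$

Let $\chi$ be an even convex $C^\infty$ function with $\chi(y)=|y|$ for $|y|\ge1$. For radii $\rho_k>0$ to be chosen, set $\chi_k(y):=\rho_k\chi(y/\rho_k)$. Define

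$$\begin{aligned}
\ell_k(x)&:=y_k+\theta'(t_k)(t-t_k)+p_k(a-\delta)+\epsilon(b-b_k),\\
\Gamma_k(t,a)&:=b_k-\sigma_k(t-t_k)-s_k(a-\delta)+\zeta\sigma_k\chi_k(t-t_k)+\epsilon\chi_k(a-\delta),\\
q_k(x)&:=w_k\,(b-\Gamma_k(t,a)).
\end{aligned}$$

The functions $\ell_k$ and $q_k$ are concave and $C^\infty$. We have $\nabla q_k=w_k(\sigma,s,1)$, where

$$\sigma=\sigma_k\big(1-\zeta\chi_k'(t-t_k)\big)\in J_k,\qquad s=s_k-\epsilon\chi_k'(a-\delta)\in I_k. \tag{14}$$

Consider the patch

$$\Sigma_k:=\{(t,a,\Gamma_k(t,a))\mid |t-t_k|\le\rho_k,\ |a-\delta|\le\rho_k\}.$$

It lies within distance $2\rho_k$ of $c_k$, and $q_k$ vanishes on it.

**Lemma 4.2.** *There are numbers $\tau_k>0$ with the following property. If $\rho_k\le\tau_k/20$ for all $k$, there is a concave $C^\infty$ map $F:\mathbb R^3\to\mathbb R^3$ with $F_1(x)=t+1$ and $\|F'(x)-I\|\le6\epsilon$ everywhere, such that $F_2=\ell_k$ and $F_3=q_k$ near $\Sigma_k$ for each $k$.*

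*Proof.* Let $q_k^0$ be the function $q_k$ with $\chi_k$ replaced by the absolute value. Then $q_k^0-\rho_k\le q_k\le q_k^0$, and $\ell_k$ and $q_k^0$ are 2-Lipschitz.

*Separation at the nodes.* We have $q_j^0(c_j)=0$. By (12),

$$\frac{q_k^0(c_j)}{w_k}=\begin{cases}\displaystyle\sum_{i=k}^{j-1}\big(\min J_k-(1-2\zeta)\sigma_i\big)(t_{i+1}-t_i),&j>k,\\[2mm] \displaystyle\sum_{i=j}^{k-1}\big((1-2\zeta)\sigma_i-\max J_k\big)(t_{i+1}-t_i),&j<k.\end{cases}$$

All terms are positive by Lemma 4.1(b). Also,

$$\ell_k(c_j)-\ell_j(c_j)=\int_{t_j}^{t_k}\big(\theta'(t)-\theta'(t_k)\big)\,dt.$$

Let $i=\min(j,k)$. In each expression, the contribution of $[t_i,t_{i+1}]$ has a positive lower bound that depends only on $i$. So there is a non-increasing sequence $\tau_i>0$, independent of the radii, with

$$\ell_k(c_j)-\ell_j(c_j)\ge\tau_{\min(j,k)},\qquad q_k^0(c_j)-q_j^0(c_j)\ge\tau_{\min(j,k)}\qquad(j\ne k). \tag{15}$$

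Assume $\rho_k\le\tau_k/20$ for all $k$. On the ball of radius $3\rho_j$ around $c_j$, (15) gives, for $k\neq j$,

$$\min(\ell_k-\ell_j,\ q_k-q_j)\ge\tau_{\min(j,k)}-12\rho_j-\rho_k>\rho_j+\rho_k. \tag{16}$$

*Local finiteness.* Let $k>j$ have the same parity as $j$. The differences $\ell_k-\ell_j$ and $q_k^0-q_j^0$ depend only on $t$ and are decreasing in $t$. By (15), on the half-space $t\le t_j$ we get

$$\min(\ell_k-\ell_j,\ q_k-q_j)\ge\tau_j-\rho_k>\rho_j+\rho_k. \tag{17}$$

*Gluing.* Let $U_0,U_1,\dots$ be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. Define

$$F_2(x):=\mathbb E\,\min_k\big(\ell_k(x)+\rho_kU_k\big),\qquad F_3(x):=\mathbb E\,\min_k\big(q_k(x)+\rho_kU_k\big).$$

By (17), only the indices $k\le j+1$ matter on $t\le t_j$. On this half-space, $F_2=\mathcal M(\ell_0,\dots,\ell_{j+1})$ and $F_3=\mathcal M(q_0,\dots,q_{j+1})$, where $\mathcal M$ is the convolution of the minimum function with a smooth kernel. The function $\mathcal M$ is concave and $C^\infty$, and its partial derivatives are non-negative and sum to one.

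These half-spaces exhaust $\mathbb R^3$. Hence $F_2$ and $F_3$ are concave and $C^\infty$, and their gradients are convex combinations of the $\nabla\ell_k$ and the $\nabla q_k$ respectively. By (16) and $\mathbb EU_j=0$, they equal $\ell_j$ and $q_j$ near $\Sigma_j$.

The first row of $F'-I$ is zero. By Lemma 4.1(a) and (14), the other two rows are bounded entrywise in absolute value by $(\epsilon,2\epsilon,\epsilon)$ and $(2\epsilon,4\epsilon,\epsilon)$. So $\|F'-I\|\le\sqrt{27}\,\epsilon\le6\epsilon$. □

Since $6\epsilon<1$, the map $F$ belongs to $\mathcal S_3$.

### 4.3 The Iterates

**Lemma 4.3.** *The radii can be chosen so that $\Sigma_k\subset\mathcal F$ and one step of (3) sends $\Sigma_k$ into $\Sigma_{k+1}$, for every $k$. Moreover, it sends all feasible points in a neighbourhood of $\Sigma_0$ into $\Sigma_1$.*

*Proof.* For small $\rho_k\le\delta/2$, Lemma 4.1(a) shows that on $\Sigma_k$ we have $t,b,F_1>0$ and $a,F_2\ge\delta/2$. So $\Sigma_k\subset\mathcal F$, and $F_3\ge0$ is the only active constraint there.

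For $x\in\Sigma_k$ and $x'=(t',a',b')\in\Sigma_{k+1}$, let

$$R(x,x'):=\nabla H(x)-\nabla G(x')+\theta'(b')\nabla F_3(x').$$

Write $\nabla F_3(x)=w_k(\sigma,s,1)$ and $\nabla F_3(x')=w_{k+1}(\sigma',s',1)$ as in (14), and let $e_i$ denote the unit vectors. Since $F_3(x)=F_3(x')=0$ and $\theta'(0)=1$, we have $R=w_k(\sigma,s,1)+r_k(x,x')$, with

$$\begin{aligned}
r_k(x,x'):={}&\big[\theta'(t)+\theta'(t+1)-2\theta'(2t'+1)\big]e_1+\theta'(a)e_2+\big[\theta'(b)-\theta'(b')\big]e_3\\
&+\theta'(\ell_k(x))\nabla\ell_k-\theta'\big(a'+\ell_{k+1}(x')\big)\,(e_2+\nabla\ell_{k+1}).
\end{aligned}$$

The function $r_k$ is continuous and does not depend on the radii. At the nodes,

$$r_k(c_k,c_{k+1})=(E_k,\ A_k,\ m_k-w_k).$$

As $\rho_k,\rho_{k+1}\to0$, the point $(R_1/R_3,R_2/R_3)$ therefore approaches $T_k(\sigma,s)$ uniformly. At the same time, $R_3$ approaches $m_k>0.9>\frac23w_{k+1}$. By Lemma 4.1, if $\rho_k$ and $\rho_{k+1}$ are small enough, then for all $x\in\Sigma_k$ and $x'\in\Sigma_{k+1}$,

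$$R_3>w_{k+1}\theta'(b'),\qquad (R_1/R_3,\ R_2/R_3)\in\operatorname{int}(J_{k+1}\times I_{k+1}). \tag{18}$$

Each radius is subject to finitely many positive upper bounds, including that of Lemma 4.2. We fix radii that satisfy all of them.

Now fix $x\in\Sigma_k$, and minimize $\nabla H(x)^Tx'-G(x')$ over the compact patch $\Sigma_{k+1}$, parametrized by $(t',a')$. The tangent vectors are $(1,0,-\sigma')$ and $(0,1,-s')$, both orthogonal to $\nabla F_3(x')$. So the two partial derivatives are

$$R_1-R_3\sigma'\qquad\text{and}\qquad R_2-R_3s'.$$

On the side $t'=t_{k+1}-\rho_{k+1}$, (14) gives $\sigma'=\max J_{k+1}$, so the first derivative is negative by (18). On the opposite side, $\sigma'=\min J_{k+1}$ and it is positive. The same argument applies to $a'$. The minimizer $x'$ is therefore interior to the patch, and both derivatives vanish there. This means that $R=R_3(\sigma',s',1)$, that is,

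$$\nabla H(x)-\nabla G(x')=\lambda_3\nabla F_3(x'),\qquad \lambda_3:=R_3/w_{k+1}-\theta'(b')>0.$$

By Lemma 2.1, $x'$ is the unique solution of (3).

This argument uses only (18). By continuity of $\nabla H$ and compactness, (18) for $k=0$ remains true for all $x$ in a neighbourhood of $\Sigma_0$. □

**Theorem 4.1.** *Let $\theta$ be admissible and bounded, let $n\ge3$ and let $0<\epsilon\le1/10$. There is a concave $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ with*

$$\|F'(x)-I\|\le6\epsilon\quad\text{for all }x\in\mathbb R^n,$$

*and a non-empty open set $V\subset\mathcal F$, such that for every $x^0\in V$ the iterates (3) satisfy*

$$x_1^k\to\infty\qquad\text{and}\qquad\theta_\infty<\Theta(x^k)<\theta_\infty+2\epsilon\quad\text{for all }k.$$

*Proof.* Let $n=3$, and take $F$ from Lemmas 4.2 and 4.3. On $\Sigma_0$, (2) gives $\Theta<\theta_\infty+a<\theta_\infty+2\epsilon$. The points slightly above $\Sigma_0$ in the direction $e_3$ are strictly feasible. So there is a non-empty open set $V\subset\mathcal F$, inside the neighbourhood of Lemma 4.3, on which $\Theta<\theta_\infty+2\epsilon$.

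For $x^0\in V$, we have $x^k\in\Sigma_k$ for all $k\ge1$, so $x_1^k\to\infty$. The contribution of the first pair to $\Theta$ tends to $\theta_\infty$, and that of the second is at least $\phi(\delta/2,\delta/2)>0$. Since $\Theta(x^k)$ is non-increasing, both bounds follow.

For $n>3$, add the components $F_i(x)=x_i+1$ and start the new coordinates at small positive values. Problem (3) then separates, and the first three coordinates behave as before. □

Thus the threshold $\theta_\infty$ in Theorem 3.1 cannot be raised. The two theorems also give an exact criterion.

**Corollary 4.1.** *Let $\theta$ be admissible and let $0<\varepsilon<1$. The following are equivalent:*

- *the iterates (3) converge to the solution of (1) from every feasible point, for every concave $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ with $\sup_x\|F'(x)-I\|\le\varepsilon$;*
- *$n\le2$ or $\theta$ is unbounded.*

If a box containing $V$ is added to the constraints, the iterates of Theorem 4.1 are unchanged until they would leave it. So the number of iterations needed to reach the level $\theta_\infty$ tends to infinity with the size of the box.

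## 5 The NCP with a Concave P-Function

Theorem 4.1 concerns the decomposition used in [10]. If $F$ is only a concave P-function, as in Theorem 5.1 of that paper, no decomposition gives global convergence. Neither an unbounded $\theta$ nor a Lipschitz Jacobian helps in this case.

**Proposition 5.1.** *For every admissible $\theta$, there is a concave analytic P-function $F$ on $\mathbb R^3$, with bounded first and second derivatives and a strictly complementary solution, that has the following property. From an open set of feasible points, DCA on (P) stays at a positive distance from the solution, whatever the decomposition of $\Theta$ into a difference of convex functions on $\mathcal F$.*

*Proof.* Fix $0<\delta<\phi(1,1)/2$ and let

$$F(x):=\begin{pmatrix}x_3-1-\log(1+e^{-x_1})\\ x_2+1\\ x_3+2-2\sqrt{1+3(x_2/\delta-1)^2}\end{pmatrix}.$$

This map is concave and analytic, with bounded first and second derivatives. Each $F_i$ is strictly increasing in $x_i$, and the system is triangular in the order $2,3,1$. So $F$ is a P-function. Its solution is $(0,0,2)$, where $F=(1-\log2,1,0)$.

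A feasible point with $x_2=\delta$ satisfies $F_3=x_3>1$, and hence $\Theta\ge\phi(1,1)$. On the other hand, $(0,2\delta,2)$ is feasible and has $\Theta\le2\delta<\phi(1,1)$. Since the convex set $\mathcal F$ has non-empty interior, so does

$$W:=\{x\in\mathcal F\mid x_2>\delta,\ \Theta(x)<\phi(1,1)\}.$$

For any decomposition, a step of DCA minimizes over $\mathcal F$ a convex majorant of $\Theta$ that agrees with $\Theta$ at $x^k$. Thus $\Theta\le\Theta(x^k)$ on the whole segment $[x^k,x^{k+1}]$. If $x^k\in W$, this segment cannot meet the plane $x_2=\delta$, so $x^{k+1}\in W$. All iterates therefore satisfy $x_2>\delta$. □

## 6 Conclusion

The limit point theorem of [10] cannot be strengthened to a global convergence theorem. With any bounded admissible $\theta$, the method diverges from an open set on a smooth concave problem in three variables whose Jacobian is almost the identity. For concave, Lipschitz, strongly monotone problems, an unbounded admissible function such as $\log(1+t)$ removes this failure. For concave P-functions, neither this change nor a different DC decomposition is enough.

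For $\theta$ as in case 4 of Theorem 3.1, the Jacobian in our main example is necessarily not Lipschitz. We do not know the weakest modulus of continuity of $F'$ that guarantees convergence on $\mathcal S_n$.

## References

[1] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[2] R. W. Cottle, J.-S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra and its Applications*, 114/115:231–249, 1989.

[3] J.-P. Demailly. *Complex Analytic and Differential Geometry*, Chapter I, Section 5. Online book, 2012.

[4] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[5] O. Faust, H. Fawzi, and J. Saunderson. A Bregman divergence view on the difference-of-convex algorithm. In *Proceedings of AISTATS*, 2023.

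[6] C. Geiger and C. Kanzow. On the resolution of monotone complementarity problems. *Computational Optimization and Applications*, 5:155–173, 1996.

[7] S. Gratton and Ph. L. Toint. Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

[8] H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Convergence analysis of difference-of-convex algorithm with subanalytic data. *Journal of Optimization Theory and Applications*, 179:103–126, 2018.

[9] H. A. Le Thi and T. Pham Dinh. On solving linear complementarity problems by DC programming and DCA. *Computational Optimization and Applications*, 50(3):507–524, 2011.

[10] T. Migot, L. Abdallah, and M. Haddou. A sub-additive DC approach to the complementarity problem. Preprint, 2017.

[11] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] T. Pham Dinh and H. A. Le Thi. Convex analysis approach to DC programming: theory, algorithms and applications. *Acta Mathematica Vietnamica*, 22(1):289–355, 1997.
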